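# CERTIFYING ARBITRARY LEARNED POLICIES ON THEIR OWN TRAINING DATA IN CONSTRAINED MARKOV DECISION PROCESSES

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider certifying the return and costs of a policy in a constrained Markov decision process (CMDP) from the same log on which it was trained. Existing guarantees restrict the policy class, restrict the learner, or withhold data from it. We show that none of these is necessary. The *replay certificate* converts any evaluator of pre-specified policies into a confidence set for the output of an arbitrary black-box learner.

Suppose the evaluator needs $m$ fresh trajectories. If the log size is random on the scale of $n$, the certificate is valid with no further assumption. It has the evaluator's accuracy, up to a constant, once $n\gtrsim m+m^2\Delta$, where $\Delta$ is the Kullback–Leibler divergence from the environment to a simulator of our choice. With horizon $H$, a simulator that draws states uniformly has $\Delta\le H\log|\mathcal S|$. The resulting rate $(\Delta/n)^{1/4}$ is minimax optimal.

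If the transition densities are bounded above and below, certification is possible at every fixed log size. The number of trajectories needed is polynomial in $m$ and $H$ and does not otherwise depend on the state space or the policy class. At a fixed horizon, the optimal rate in this case lies between $n^{-1/6}$, up to a logarithm, and $n^{-1/8}$.

## 1 Introduction

We consider off-policy evaluation of a *learned* policy in a CMDP (Altman, 1999). In offline safe reinforcement learning, the policy that needs a feasibility certificate is rarely specified in advance. It comes from a training procedure that has read the whole log and may have exploited its noise. Estimates computed from that log can then be badly optimistic (Mannor et al., 2007; Bastani et al., 2026).

Anonymous (2027) give an efficient joint confidence region for the return and costs of a fixed policy. For a learned policy they add a margin proportional to a Rademacher complexity. They report that this margin would reject every policy in their experiment, so they use the fixed-policy margin there instead. Whether a learned policy can be certified without paying for its class is left open.

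Three kinds of approach are available.

- *Uniform convergence* covers every policy in a class (Le et al., 2019; Yin et al., 2021). For all tabular policies it needs at least as many trajectories as states. For all measurable policies it fails.
- *Cross-validation and debiasing* rely on a stable or specially structured learner (Bousquet & Elisseeff, 2002; Gupta et al., 2024; Jia et al., 2024).
- *Sample splitting* allows any learner (Thomas et al., 2015), but certifies a different policy, trained on part of the log.

We certify the policy trained on the whole log, assuming only that the learner can be rerun. The certificate reruns it on logs from which a few trajectories are missing. Those trajectories test whether a simulator evaluates the resulting policies correctly, and each failed test is used to reweight the simulator. Only boundedly many tests can fail, however unrelated the policies are. The actual policy has no test data left, but it is statistically a typical member of this sequence. Our contributions are as follows.

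1. For a random log size, we reduce same-data certification to fixed-policy evaluation at a quadratic cost in sample size (Theorem 2). The simulator affects the width of the certificate but never its validity.
2. For a fixed log size, we introduce a splicing operation that hides the removal of trajectories. It gives a certificate whose overhead is polynomial in the horizon (Theorem 4).
3. We prove that the quadratic cost is necessary, that a fixed log size is strictly harder, and that our density conditions cannot simply be dropped (Theorem 7).

**Related work.** Gastpar et al. (2024) exhibit learners whose error cannot be estimated from training data of a given size. Theorem 7(c) is a version of their finite-field example. Our upper bounds show that such examples need an exceptional sample size and a density that is not bounded below, or else a very large divergence. The use of codes to create posterior uncertainty in Theorem 7 follows Elder (2016).

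Progressive validation (Blum et al., 1999) also reruns a learner on prefixes, but it estimates the average error of the resulting models. Adaptive data analysis (Hardt & Rothblum, 2010; Dwork et al., 2015) also corrects a synthetic distribution, but it must limit the analyst's access to the data.

Several ingredients are borrowed. The update is weighted majority (Littlestone & Warmuth, 1994). Obtaining validity by counting errors resembles adaptive conformal inference (Gibbs & Candès, 2021). The random sample size is suggested by the pinning lemma (Montanari, 2008). Hiding synthetic points in a real sample is the idea of sample amplification (Axelrod et al., 2020). To our knowledge, the certificate and the rates are new even for $H=1$.

## 2 Setup and Notation

### 2.1 Constrained Markov Decision Process

The CMDP has horizon $H$, a standard Borel state space $\mathcal S$ and finitely many actions. The reward and the $J$ costs are known functions with values in $[0,1]$; noisy signals can be stored in the state. The initial law and the transitions are unknown. A known Markov behavior policy $\pi_0$ generates a trajectory $Z=(z_1,\dots,z_H)$, with $z_h=(s_h,a_h)$ and law $P$. The target is

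$$\theta(\pi)=(v^\pi,c_1^\pi,\dots,c_J^\pi)\in\mathbb R^d,$$

and $\|\cdot\|$ is the maximum norm. We also allow $\pi$ to be a finite list of policies, whose targets are then stacked.

### 2.2 Data and Assumptions

The log $Z_{1:n}$ is i.i.d. with law $P$. A *learner* $A$ is any measurable map from finite sequences of trajectories to policies, fixed before the log is drawn. It may be randomized, with fresh randomness in each call. We must certify $\hat\pi=A(Z_{1:n})$.

A *block* is a sequence of $m$ trajectories.

**Assumption 1** (Fixed-policy evaluator). *There is a known measurable map $T$ such that, for each possible output $\pi$ of $A$,*

$$P^m\big\{w:\ \|T(\pi,w)-\theta(\pi)\|>\varepsilon\big\}\le\beta .$$

This concerns one policy at a time, evaluated on independent data. It is exactly what sample splitting needs. The evaluator may be nonlinear and may fit its own nuisance functions. Throughout, $\delta\in(0,1)$ and $\beta\le\delta^2/10$.

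The next assumption is used only for a fixed log size.

**Assumption 2** (Bounded densities). *For a known probability measure $\nu$ on $\mathcal S$ and a known $\kappa\geq1$, the initial law and all transition laws have $\nu$-densities in $[1/\kappa,\kappa]$.*

### 2.3 The Simulator

A *simulator* is any known law $M$ on trajectories. Write

$$\Delta=\mathrm{KL}(P\,\|\,M).$$

The simulator need not resemble the environment. Let $M_\nu$ draw states independently from $\nu$ and actions from $\pi_0$. If all $\nu$-densities are at most $\kappa$, then $dP/dM_\nu\le\kappa^H$, so $\Delta\le H\log\kappa$. For every finite state space, the uniform $\nu$ therefore gives $\Delta\le H\log|\mathcal S|$.

## 3 Same-Data Certification in CMDPs

### 3.1 Background: In-Sample Estimates and Cross-Validation

Take $H=1$, uniform states in $[0,1]$, and cost $c(s,a)=a$ for $a\in\{0,1\}$. Given $n$ states, let the learner play $a=1$ everywhere except at those states. Given fewer, let it always play $a=0$. The in-sample estimate and every cross-validation estimate of the cost are $0$, while the true cost is $1$. A general certificate must therefore examine the policy away from the log. The simulator serves this purpose.

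### 3.2 The Replay Certificate

**Algorithm 1** (Replay). The input is a policy $\pi$, a *history* of policy–block pairs $(\pi_i,W_i)$, and an integer budget $U$.

1. Set $Q=M^m$.
2. For each pair in order, let
$$E_i=\{w:\ \|T(\pi_i,w)-T(\pi_i,W_i)\|\le2\varepsilon\}.$$
If $Q(E_i)\le1/2$, make an *update*: double the density of $Q$ on $E_i$ and renormalize.
3. If at least $U$ updates were made, return $C=\mathbb R^d$. Otherwise return
$$C=\big\{x:\ Q\{w:\|T(\pi,w)-x\|\le3\varepsilon\}>1/2\big\}.$$

Call a pair *accurate* if $\|T(\pi_i,W_i)-\theta(\pi_i)\|\le\varepsilon$. The following lemma is deterministic and assumes no relation between the policies.

**Lemma 1** (Error count; proof in Appendix A). *Under Assumption 1, take any finite sequence of pairs, of which $F$ are inaccurate. Let $C_i$ be the output for policy $\pi_i$ with the first $i-1$ pairs as history.*

*(a) At most $U$ accurate pairs have $\theta(\pi_i)\notin C_i$.*

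*(b) The whole sequence causes at most $5m\Delta+3F$ updates.*

*(c) Each $C_i$ equals $\mathbb R^d$ or has diameter at most $6\varepsilon$.*

### 3.3 Validity and Width

Let $n$ be uniform on $\{n_0,\dots,n_0+k-1\}$, independently of the trajectories. Equivalently, we average over these log sizes. As history, take the pairs

$$\big(A(Z_{1:t}),\ Z_{t+1:t+m}\big),\qquad n_0\le t<n,\quad t\equiv n \pmod m,$$

in increasing order of $t$. Run Algorithm 1 on $\hat\pi$ with

$$U=\lfloor\delta k/(2m)\rfloor. \tag{1}$$

**Theorem 2** (Random log size; proof in Appendix B). *Under Assumption 1, for every learner and every simulator:*

*(a) $\Pr\{\theta(\hat\pi)\in C\}\ge1-\delta$.*

*(b) If*

$$k\ \ge\ 40\,m(1+m\Delta)/\delta, \tag{2}$$

*then $\Pr\{\operatorname{diam}C\le6\varepsilon\}\ge1-\delta$.*

**Reading (2).** Fix $\delta$, let $k=n_0$, and suppose $m\asymp\sigma^2/\varepsilon^2$. The attainable width is then of order

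$$\sigma\big\{(\Delta/n)^{1/4}+n^{-1/2}\big\}.$$

For an efficient evaluator, $\sigma^2$ plays the role of the efficiency bound of Anonymous (2027). Since $\Delta\le H\log|\mathcal S|$, reusing the log adds only a logarithmic dependence on the number of states and no exponential dependence on the horizon.

**Remark 1** (Unknown or fitted simulators). The procedure does not use $\Delta$. One may run it at several accuracies, split $\delta$ among the runs, and intersect the sets. One may also fit $M$ on $Z_{1:n_0}$, because the theorem holds conditionally on those trajectories.

## 4 Fixed vs. Random Log Size: Splicing the Log

At a fixed $n$, the last member of the replayed sequence may be exceptional. We address this by removing trajectories in a way that preserves the size of the log and almost preserves its law. Replacing a trajectory by a draw from $M_\nu$ would do this only when $n$ is exponential in $H$. We instead spread the $H$ synthetic steps over $H$ different trajectories.

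**Definition 1** (Splice). *Given trajectories $Y^1,\dots,Y^H$, draw $\xi\sim M_\nu$ and replace them by*

$$O^j=\big(Y^{j-1}_{1:j-1},\ \xi_j,\ Y^j_{j+1:H}\big),\qquad j=1,\dots,H,$$

*omitting empty ranges. No part of $Y^H$ is used, and we call it the removed trajectory.*

**Lemma 3** (Spliced marginals; proof in Appendix C). *Under Assumption 2, if the inputs are i.i.d. with law $P$, then any $j$ of the outputs have joint density at most $\kappa^{3j}$ with respect to $P^j$.*

Put

$$k=\Big\lfloor\frac\delta H\sqrt{n/\kappa^3}\Big\rfloor \tag{3}$$

and assume $k\ge1$. Draw $\ell$ uniformly from $\{0,\dots,k-1\}$. Choose $\ell$ disjoint ordered $H$-tuples of positions in the log uniformly at random, and splice them in turn. Let $D_j$ be the log after $j$ splices, and let $X_j$ be the trajectory removed by the $j$th splice. As history, take

$$\big(A(D_j),\ (X_j,X_{j-1},\dots,X_{j-m+1})\big),\qquad j=m\lfloor\ell/m\rfloor,\ \dots,\ 2m,\ m,$$

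in this order. Run Algorithm 1 on $\hat\pi$ with $M=M_\nu$ and the budget (1). The policy $\hat\pi$ is still the one trained on the original log.

**Theorem 4** (Fixed log size; proof in Appendix C). *Under Assumptions 1 and 2, for every learner:*

*(a) $\Pr\{\theta(\hat\pi)\in C\}\ge1-2\delta$.*

*(b) If*

$$n\ \ge\ 41^2\,\kappa^3H^2\,m^2(1+mH\log\kappa)^2/\delta^4,$$

*then $\Pr\{\operatorname{diam}C\le6\varepsilon\}\ge1-\delta$.*

## 5 Rates, Computation and Lower Bounds

### 5.1 Rates and Computation

Importance sampling supplies evaluators that need no nuisance estimates.

**Corollary 5** (Rates; proof in Appendix D). *Suppose $\pi_0(a|s)\ge\eta>0$ at every step, state and action.*

*(a) In Theorem 2 with $k=n_0$, the diameter can be made $O((\Delta/n)^{1/4}+n^{-1/2})$. In Theorem 4 it can be made $O(n^{-1/8})$. The constants depend only on $H,d,\eta,\delta$ and, in the second case, $\kappa$.*

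*(b) Fix $\kappa$ and $\eta$, and let Assumption 2 hold. Any learner of Markov policies can be certified to accuracy $\varepsilon$ at every log size exceeding a polynomial in $H$, $1/\varepsilon$, $1/\delta$ and $\log d$.*

Part (b) requires no smoothness, no realizability and no bound on the dimension of the state.

Algorithm 1 integrates over blocks, which may require exponentially many simulations. When the evaluator is a sample mean, a small pool suffices. Suppose $T$ averages a score $\psi(\pi,Z)\in[0,1]^d$, and that $dP/dM\le K$. Draw $\lceil2Km\rceil$ trajectories $\tilde Z_r$ from $M$, give them uniform weights $q_r$, and write $x(\pi)=\sum_rq_r\psi(\pi,\tilde Z_r)$. Change the algorithm in two places.

- Update when some coordinate $j$ and sign $\varsigma$ satisfy $\varsigma\{T_j(\pi_i,W_i)-x_j(\pi_i)\}>3\varepsilon$. The update multiplies $q_r$ by $\exp\{4\varepsilon\varsigma\,\psi_j(\pi_i,\tilde Z_r)\}$ and renormalizes.
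- If fewer than $U$ updates were made, return the closed ball of radius $4\varepsilon$ around $x(\hat\pi)$.

**Proposition 6** (Finite pool; proof in Appendix D). *Theorem 2(a) holds for this version. If $U>\log(3K)/(2\varepsilon^2)$, it returns the ball with probability at least $1-2\beta k/m-e^{-m/4}$.*

This version calls the learner at most $k/m$ times. Its remaining work is polynomial in $k,m,d$ and $K$.

### 5.2 Lower Bounds

One step is enough for the lower bounds. Let $H=1$, let $\pi_0$ be uniform on $\{0,1\}$, and let $c(s,a)=a$. The state space is finite and $\nu$ is uniform.

**Theorem 7** (Lower bounds; proof in Appendix E). *There are universal constants $c_0,C_0>0$ with the following property. In each case below there are a state space and a deterministic learner such that every estimator $\hat c$, even one that knows the learner, satisfies the stated bound at some $P$ of the stated type.*

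*(a) Let $n$ be uniform on $\{N,\dots,2N-1\}$, and let $C_0/\sqrt N\le\varepsilon\le\min\{1,\sqrt\Delta\}/8$. For some $P$ with $\mathrm{KL}(P\|M_\nu)\le\Delta$,*

$$\Pr\{|\hat c-c^{\hat\pi}|\ge\varepsilon\}\ \ge\ c_0\min\Big\{1,\frac{\Delta}{N\varepsilon^4}\Big\}.$$

*(b) Let $n\ge C_0$ be fixed. For some $P$ satisfying Assumption 2 with $\kappa=2$,*

$$\Pr\{|\hat c-c^{\hat\pi}|\ge c_0\,n^{-1/6}(\log n)^{-1/3}\}\ \ge\ c_0 .$$

*(c) Let $n\ge1$ be fixed. For some $P$ with $\nu$-density at most $2$,*

$$\Pr\{|\hat c-c^{\hat\pi}|\ge1/4\}\ \ge\ 1/6 .$$

In this problem a fixed policy needs $m=O(\varepsilon^{-2}\log(2/\delta))$ trajectories. For small $\delta$, and $\varepsilon$ in the range of part (a), Theorems 2 and 7(a) therefore determine the same-data sample complexity as

$$N\asymp\frac{\Delta}{\delta\,\varepsilon^4},$$

up to a factor $\log^2(1/\delta)$. Part (a) also shows that no uniform rate exists without a bound on $\Delta$. Part (b) shows that $n^{-1/4}$ is unattainable at a fixed log size. Part (c) shows that Theorem 4 fails if the densities are only bounded above.

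## 6 Application: Constrained Offline Policy Learning

Let the learner return a list of policies, such as one for each value of a Lagrange multiplier. A *mixture* draws one member of the list at the start of an episode. Certify the whole list, and abstain if $C$ is empty or equals $\mathbb R^d$. Otherwise take any $x\in C$ as the estimate. For thresholds $b_1,\dots,b_J$, choose the mixture with the largest estimated return among those whose estimated costs are at most $b_j-6\varepsilon$.

**Corollary 8** (Feasibility and regret; proof in Appendix D). *On the coverage event of Theorem 2 or 4, the following hold for all thresholds simultaneously. Every returned mixture is feasible. If $\operatorname{diam}C\le6\varepsilon$ and some mixture has slack $\alpha\ge12\varepsilon$ in every constraint, then a mixture is returned, and its return is within $12\varepsilon(1+H/\alpha)$ of that of the best feasible mixture.*

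The thresholds may be chosen after seeing the data, and the constraints may bind. With the evaluators of Corollary 5, the length of the list enters logarithmically. The class from which the list was learned does not enter.

## 7 Conclusion

A policy can be cert
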